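\documentclass{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]

\newcommand{\m}{\text{M}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\AC}{\mathsf{AC}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\Parity}{\mathsf{PARITY}}
\newcommand{\Dpar}{\mathcal{D}^{\oplus}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Diffusion Language Models are Optimal Parallel Samplers\\ for Elementary Reasons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion language models (DLMs) produce many tokens per round, and Jiang, Haghtalab and Chen determined what this can achieve. A DLM can simulate a sampling circuit in as many rounds as the circuit has layers. Remasking or revision brings the sequence length down to roughly the width of the circuit. Without these two mechanisms, no constant-round $\AC^0$ DLM of length $n$ samples a uniform $n$-bit string of even parity, while with either of them one does. We give short, self-contained proofs of all these statements. The main simplification is in the lower bound. For a DLM that samples the even strings, a string is even exactly when the predictor, run once with its coins set to zero, recovers it from the last masked sequence on its decoding path. This one-paragraph observation replaces an induction over rounds and an exponential correlation bound. Unlike a recent alternative argument, it puts no limit on the predictor's coins.
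\end{abstract}

\section{Introduction}
Diffusion language models (DLMs) start from a masked sequence and reveal it over several rounds, drawing the tokens of each round independently. How much can a few such rounds do, and what is gained by allowing a revealed token to be erased (\emph{remasking}) or overwritten (\emph{revision})?

\citet{jhc} answered both questions in terms of Boolean circuits. They proved that DLMs match the depth of any sampling circuit, and that either mechanism lets them nearly match its width too. They also proved that the mechanisms strictly add expressive power. Their simulations track the current layer through case-by-case constructions. Their lower bound, which is the deepest part of their work, is an induction over rounds that applies the correlation bound of \citet{hastad14} at every step. In this work, we reprove each of their theorems at full strength by a shorter argument.

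Our first proof (Theorem~\ref{thm:cot}, their Theorem~3.1) shows that the depth simulation needs no bookkeeping: a gate is revealed as soon as its inputs are. The two width simulations (Theorem~\ref{thm:space}, their Theorems~3.2 and~3.3) then come from a single update map.

Next, we sample even-parity strings in two rounds with either mechanism (Theorem~\ref{thm:upper}, their Theorems~4.1 and~4.2). For remasking, one local rule replaces their multi-stage procedure, and the model need not be told the round number.

Finally, we give our main simplification, a direct proof of the lower bound (Theorem~\ref{thm:lower}, their Theorem~4.5). We look only at the round that removes the last mask. That round must be deterministic, and one evaluation of the predictor then decides parity on every input. Only the worst-case hardness of parity is needed. Every proof of the theorem must establish that fact, and we include its classical proof, so no result is used as a black box.

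\subsection{Related Work}
\paragraph{Simulation by DLMs.} The model and the statements we prove are due to \citet{jhc}. So are the counter, the multiplexer and the two alternating blocks in Theorem~\ref{thm:space}, where we only reorganize their construction. \citet{yang} simulate parallel random access machines by DLMs, and \citet{svete} relate DLMs to looped Transformers. The rule in Theorem~\ref{thm:cot} is the firing rule of dataflow computation \citep{dennis}.

\paragraph{Lower bounds for sampling parity.} The closest argument to ours is Lemma~4.2 of \citet{zhang}. They replay the unmasking policy on a candidate output, as we do; see also \citet{turok} on exact likelihoods under deterministic unmasking. In every round and at every revealed position, they then test whether the predictor can produce the required bit, by trying all settings of its coins. Their argument handles other regular languages and extra positions. However, it assumes $O(\log n)$ coins per token, so it does not cover the theorem of \citet{jhc}, which allows polynomially many. We drop all of these tests in favor of one evaluation at one fixed setting of the coins.

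The intuition that the last token must compute a parity is stated by \citet{jhc}, who turn to average-case hardness because a round may reveal several tokens. \citet{adks} develop this intuition for approximate sampling of many parity blocks, using entropy estimates and average-case hardness.

\paragraph{Sampling with remasking and revision.} Sampling even strings by taking differences of adjacent random bits is classical \citep{babai,bl}, and the revision half of Theorem~\ref{thm:upper} is the construction of \citet{jhc}. Storing information in the mask pattern also appears in Theorem~A.3 of \citet{zhang}, which treats all regular languages with three extra positions in a slightly different remasking model.

\section{Preliminaries}
This section recalls the model of \citet{jhc}.

\paragraph{Notations.} The tokens are $0$, $1$ and the mask $\m$. Superscripts index positions, subscripts index rounds, and $[L]=\{1,\dots,L\}$. A bit string is \emph{even} if it has an even number of ones, and $\Dpar_n$ is the uniform distribution on even strings of length $n$.

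\subsection{Diffusion Language Model}
A DLM has a length $L$, a number of rounds $D$, a predictor $p$ and a deterministic unmasking policy $\gF$. For $x\in\{0,1,\m\}^L$, the predictor gives a \emph{product} distribution $p(\cdot|x)=\prod_i p^i(\cdot|x)$ on $\{0,1\}^L$ that keeps the revealed tokens of $x$. The policy gives a set $\gF(x)$ of masked positions.

On a prompt $q\in\{0,1\}^n$, generation starts from $x=q\m^{L-n}$. Each of the first $D-1$ rounds draws the tokens in $\gF(x)$ simultaneously from $p(\cdot|x)$. Round $D$ does the same for all positions that are still masked. The output consists of the last $m$ tokens, and any positions between prompt and output form the chain of thought (CoT).

\paragraph{Remasking.} A second policy $\gG$ is applied to the updated sequence at the end of each of the first $D-1$ rounds, and the positions it selects are reset to $\m$. It is allowed to be random, but ours are deterministic.

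\paragraph{Revision.} In any round, revealed positions may also be selected and given new values, still independently. Our models with revision select all positions in every round.

\subsection{Boolean Circuits}
A sampling circuit $C$ is a directed graph with layers $1,\dots,d$ in which every edge goes from one layer to the next. Its sources are $n$ prompt vertices and any number of random vertices. The latter carry independent fair bits $R$ and may lie in any layer. The other vertices are gates, and $m$ of them hold the output $C(q,R)$. The \emph{depth} is $d$, and the \emph{width} $w$ is the size of the largest layer. As in \citet{jhc}, the prompt lies in layer $1$ and the output in layer $d$, so $n,m\le w$.

\paragraph{Complexity Classes.} $\AC^0$ circuits have polynomial size, constant depth, $\mathsf{NOT}$ gates, and $\mathsf{AND}$ and $\mathsf{OR}$ gates of unbounded fan-in. $\NC^0$ circuits are those that also have bounded fan-in. Fan-out is unrestricted.

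\paragraph{Circuit Model for DLM.} A token is encoded by a mask flag and a value bit. The policies are computed by circuits, and each $p^i$ is sampled by a circuit with its own private fair coins. A DLM that simulates $C$ may use the same basis of gates as $C$. In our constructions, it is understood that without revision $\gF$ skips revealed positions and $p$ keeps their tokens. This costs one test of the mask flag per position.

\section{DLMs Match the Depth and Width of Circuits}
In this section, we prove the simulation theorems, first for rounds and then for length.

\subsection{Matching Depth with Chain of Thought}
When each vertex has its own position, the masks already show what can be computed next.

\begin{theorem}\label{thm:cot}
Let $C$ be a sampling circuit with $N$ vertices and depth $d$. There is a DLM with length $N$ and $d$ rounds whose output on every prompt $q$ is distributed as $C(q,R)$, and whose $p$ and $\gF$ have constant depth.
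\end{theorem}

\begin{proof}
Give each vertex a position, with the prompt vertices first and the outputs last.

\step{Construction of $\gF$ and $p$.} The policy selects a masked vertex when none of its predecessors is masked. The predictor tosses a fair coin at a random vertex, and at a gate it applies that gate to the tokens of the predecessors. Both have constant depth.

\step{The generation process.} By induction, layers $1,\dots,t$ are revealed after round $t$. In particular, no vertex drawn in round $d$ has a masked predecessor. So each random vertex receives an independent fair bit, and each gate is evaluated on the final values of its predecessors. The final sequence is therefore the evaluation of $C$ on $q$ and a uniform $R$.
\end{proof}

\subsection{Matching Width with Remasking or Revision}
To save space, we store only the current layer and its number.

\begin{theorem}\label{thm:space}
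Let $C$ be a sampling circuit with depth $d$ and width $w$, and put $k=\lceil\log_2(d+1)\rceil$ and $\ell=w+k$. There is a DLM with revision of length $\ell$, and a DLM with remasking of length $2\ell$, whose outputs on every prompt $q$ are distributed as $C(q,R)$. Both use $d+1$ rounds, and all their circuits have depth $O(k)$.
\end{theorem}

\begin{proof}
Define strings $s_0,\dots,s_{d+1}$ of length $\ell$ as follows. Let $s_0=q\m^{\ell-n}$. For $1\le t\le d$, let $s_t$ consist of $t$ written with $k$ bits, then padding zeros, then the values of layer $t$, with the outputs listed last when $t=d$. Let $s_{d+1}=s_d$.

\step{The update map.} Define the \emph{time} of a string to be $0$ if its last token is masked, and otherwise the number in its first $k$ tokens. Then $s_t$ has time $t$ for $0\le t\le d$. Each token of $s_{t+1}$ is a constant, a fresh coin, a copy of a token of $s_t$, or one gate applied to tokens of $s_t$. The rule depends only on $t$ and the position. A binary tree of two-way multiplexers, controlled by the $k+1$ bits that determine the time, selects the right rule. This gives a randomized map $U$ of depth $O(k)$, with a private coin at each position, that takes $s_t$ to $s_{t+1}$.

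\step{Revision.} Use $U$ as the predictor. After $d+1$ rounds the sequence is $s_d$, which ends with the output.

\step{Remasking.} Split the sequence into halves $(A,B)$, and let the predictor propose $(U(B),U(A))$. The policy $\gF$ selects $B$ if its last token is masked, and $A$ otherwise. The policy $\gG$ erases the half with the smaller time. It depends on $2k+2$ bits, so it too is a multiplexer tree of depth $O(k)$. The sequence evolves as
\[
(s_0,\m^\ell)\xrightarrow{\,p\,}(s_0,s_1)\xrightarrow{\,\gG\,}(\m^\ell,s_1)\xrightarrow{\,p\,}(s_2,s_1)\xrightarrow{\,\gG\,}(s_2,\m^\ell)\xrightarrow{\,p\,}\cdots.
\]
After round $d$, one half is $s_d$ and the other is masked. Round $d+1$ produces $(s_d,s_d)$, which ends with the output.
\end{proof}

\section{Parity Separates DLMs with and without Remasking or Revision}
In this section, the prompt is empty and the whole sequence is the output. The length is $L=n$, and the target is $\Dpar_n$.

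\subsection{Upper Bound}
Both mechanisms can turn a random string into its string of adjacent differences in place.

\begin{theorem}\label{thm:upper}
A DLM of length $n$ with revision, or with remasking, can sample $\Dpar_n$ in two rounds using $\NC^0$ circuits that are not given the round number.
\end{theorem}

\begin{proof}
Let $y^1,\dots,y^{n-1}$ be fair bits, let $y^0=y^n=0$, and put $z^i=y^{i-1}\oplus y^i$ for $i\in[n]$. This is a bijection onto the even strings, inverted by taking prefix sums, so $z\sim\Dpar_n$. Both models write $y^1\cdots y^n$ in the first round, which they recognize by position $1$ being masked.

\step{Revision.} The second round overwrites position $i$ with $y^{i-1}\oplus y^i$.

\step{Remasking.} Let $\gF$ select all masks, and let $\gG$ remask position $i$ exactly when $y^{i-1}=1$. These are the positions where $z^i\ne y^i$, and position $1$ is never among them. The mask pattern now records $y$, since $y^i=1$ exactly when $i<n$ and position $i+1$ is masked. The second round reads $y^i$ in this way and fills each masked position $i$ with $1-y^i=z^i$.
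\end{proof}

\subsection{Lower Bound}
We reduce to the fact that $\Parity\notin\AC^0$ \citep{ajtai,fss}. We use it in the following form, whose standard proof is given at the end of this subsection.

\begin{theorem}[\citealp{razborov,smolensky}]\label{thm:rs}
If a circuit with at most $s\ge1$ gates, depth $H$ and unbounded fan-in computes the parity of $n$ bits, then $(2\lceil\log_3 4s\rceil)^H\ge\sqrt n/4-1$.
\end{theorem}

The lower bound for DLMs uses only the support of the target distribution.

\begin{theorem}\label{thm:lower}
Consider DLMs of length $n$, without remasking or revision, whose $p$ and $\gF$ are in $\AC^0$. If the outputs of positive probability are exactly the even strings, then $D=\Omega(\log n/\log\log n)$. In particular, such DLMs cannot sample $\Dpar_n$ in $O(1)$ rounds.
\end{theorem}

\begin{proof}
Let $P(x)$ be the string that the predictor outputs on $x$ when all its coins are $0$.

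\step{The replay.} To \emph{replay} a string $z\in\{0,1\}^n$, run the $D$ rounds from $\m^n$, but copy each newly revealed token from $z$ instead of drawing it. Since $\gF$ is deterministic and tokens never change, any actual run that outputs $z$ coincides with the replay of $z$. Let $y(z)$ be the last sequence in the replay that contains a mask. We claim that
\begin{equation}\label{eq:test}
z\text{ is even}\quad\Longleftrightarrow\quad P(y(z))=z.
\end{equation}

\step{Proof of the claim.} Put $y=y(z)$, and let $E$ be the set of even strings obtained by filling the masks of $y$. It is nonempty because $y$ has a mask. The replay of any $e\in E$ copies the same bits as that of $z$ up to $y$, and then finishes in one round. As $e$ is a possible output, the DLM reaches $y$ at this point with positive probability, and $p(e|y)>0$. Conversely, whatever it then draws is its output, and so is even. Hence $p(\cdot|y)$ has support exactly $E$. But a product distribution supported on even strings is a point mass, since a token that could take both values could be flipped alone. So $E=\{P(y)\}$. As $z$ is itself a filling of $y$, this proves \eqref{eq:test}.

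\step{The circuit.} The replay takes $D-1$ copies of $\gF$, with constant depth between consecutive copies. Constant further depth suffices to pick out its last masked sequence, apply $P$ and compare with $z$. By \eqref{eq:test}, parity has circuits of depth $O(D)$ and size $D\cdot n^{O(1)}$. We may assume $D\le n$, and then Theorem~\ref{thm:rs} gives $(\log n)^{O(D)}\ge\sqrt n/4-1$, as required.
\end{proof}

\noindent\emph{Remark.} The proof also works if $p$ and $\gF$ depend on the round number: in \eqref{eq:test}, use the predictor of the round that completes the replay. The bound $\Omega(\log n/\log\log n)$ was obtained by \citet{zhang} for predictors with $O(\log n)$ coins, and their Theorem~4.4 shows that it is tight.

\medskip\noindent\emph{Remark.} The hardness of parity cannot be avoided. If parity were in $\AC^0$, a DLM could reveal $n-1$ fair bits and compute the last bit in a second round. Thus the constant-round statement of Theorem~\ref{thm:lower} itself implies $\Parity\notin\AC^0$. For completeness we reproduce the argument of Razborov and Smolensky, to which we add nothing new.

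\begin{proof}[Proof of Theorem~\ref{thm:rs}]
Put $k=\lceil\log_3 4s\rceil$ and $\Delta=(2k)^H$, and work over $\mathbb F_3$.

\step{Approximating the circuit.} Write each $\mathsf{AND}$ as an $\mathsf{OR}$ with negated inputs and output. Replace $\mathsf{NOT}(g)$ by $1-g$, and replace $\mathsf{OR}(g_1,\dots,g_r)$ by
\[
1-\prod_{j=1}^k\Bigl(1-\Bigl(\sum_{i=1}^r c_{ij}g_i\Bigr)^2\Bigr),
\]
with independent uniform $c_{ij}\in\mathbb F_3$. On fixed bits $g_i$, this is wrong only if some $g_i$ is $1$ and all $k$ sums vanish, which has probability at most $3^{-k}\le1/(4s)$. By a union bound and averaging, some choice of coefficients gives a polynomial $f$ of degree at most $\Delta$ that equals parity on a set $G$ of at least $\frac34 2^n$ inputs.

\step{Counting dimensions.} Change variables to $\xi_i=1-2z^i\in\{\pm1\}$, and write $\xi_I=\prod_{i\in I}\xi_i$. These monomials span all functions $G\to\mathbb F_3$. On $G$ we have $\xi_{[n]}=1-2f$, and so $\xi_I=(1-2f)\,\xi_{[n]\setminus I}$. Applying this whenever $|I|>n/2$, and reducing by $\xi_i^2=1$, shows that the monomials with $|I|\le n/2+\Delta$ already span. Since $\binom nj\le2^n/\sqrt n$ for every $j$,
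\[
\tfrac34\,2^n\le|G|\le\sum_{j\le n/2+\Delta}\binom nj\le2^{n-1}+(\Delta+1)\frac{2^n}{\sqrt n}.
\]
Hence $\Delta\ge\sqrt n/4-1$.
\end{proof}

\section{Conclusion}
The theorems of \citet{jhc} each follow from a short observation. DLMs match circuit depth because a gate can be revealed once its inputs are, and they nearly match width because one update map suffices for both remasking and revision. Without these mechanisms, the output determines its own decoding path. For parity, the last step of that path is forced, so a sampler with few rounds would give a shallow circuit that computes parity exactly.

\end{document}
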